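\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Rexp}{\mathbb{R}_{\exp}}
\newcommand{\Ranexp}{\mathbb{R}_{\mathrm{an},\exp}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ctdX}{\widetilde{\mathcal{X}}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
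\newcommand{\bz}{\mathbf{z}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\pI}{\mathrm{I}}
\newcommand{\pII}{\mathrm{II}}

\title{Arbitrarily Varying Remote Sources with No\\ Bounded-Cardinality Single-Letter Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider lossy coding of an arbitrarily varying remote source (AVRS), with randomized codes or codes with a stochastic encoder. Budkuley, Dey, Jaggi and Prabhakaran placed its rate distortion function between two single-letter bounds. We show that no single-letter expression with bounded auxiliary alphabets can close the gap. We first determine the rate distortion function of an AVRS with Hamming distortion in which all five alphabets are binary. It contains a dilogarithmic integral. Every such single-letter expression, whatever the number and sizes of its auxiliary variables, agrees with it at only finitely many distortion levels in the non-trivial range. We then construct a finite-alphabet AVRS, with six jamming letters and rational parameters, whose rate distortion function has infinitely many corners. This function is not definable in any o-minimal structure. It therefore stays out of reach even if the expressions may use restricted analytic functions and one-variable antiderivatives.
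\end{abstract}

\section{Introduction}\label{sec:introduction}
In an arbitrarily varying remote source (AVRS)~\cite{bdp,bdjp}, an independent and identically distributed (i.i.d.) sequence $\bX$ enters a channel $W_{Y,Z|X,J}$ whose second input is chosen by a jammer who knows $\bX$. An encoder compresses the output $\bY$. A decoder combines the resulting message with the other output $\bZ$ to estimate $\bX$, and a target distortion $D$ must be met whatever the jammer does. Budkuley, Dey, Jaggi and Prabhakaran~\cite{bdjp} proved that the least rate $R(D)$ is the same for randomized codes and for codes with a stochastic encoder. They also showed that it lies between a maximin expression $R_L^*(D)$ and a minimax expression $R_U^*(D)$. Without a jammer the two coincide and give the remote Wyner--Ziv function~\cite{wz,yi}. One may therefore hope that more auxiliary random variables would give a matching pair of bounds in general. We show that, as long as their alphabets are bounded, they cannot.

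Watanabe and Kuzuoka~\cite{wk} obtained bounds of the same two forms for Wyner--Ziv coding with a distortion-constrained side information channel, and related that problem to the one of Heegard and Berger~\cite{hb}. The general question of which problems have single-letter solutions was raised by K\"orner~\cite{korner}. Negative answers based on undecidability are known for channels with memory~\cite{epg,agarwal} and, more recently, for memoryless networks (see~\cite{gaussian} and the references therein). O-minimal geometry is used in~\cite{mimo} to study exact expressions for the capacity of one-bit MIMO channels. In the other direction, Li~\cite{li} and Salek and Smith~\cite{ss} gave single-letter descriptions of capacity regions whose auxiliary alphabets are \emph{not} bounded. We do not exclude descriptions of that kind (but see Remark~\ref{rem:countable}).

Our obstruction does not come from undecidability. Each example is one fixed source whose rate distortion function is explicit and easy to evaluate. The contributions are as follows.
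\begin{itemize}
\item We determine $R(D)$ for an AVRS in which the source, jamming, observation, side information and reconstruction alphabets are all binary. It lies strictly between the two bounds of~\cite{bdjp} (Theorem~\ref{thm:binary}).
\item We prove that every single-letter expression with bounded auxiliary alphabets differs from this function at all but finitely many $D$ in the non-trivial range. Thus every such upper or lower bound is strictly loose, with finitely many exceptions (Theorem~\ref{thm:noformula}).
\item We determine $R(D)$ near the minimum distortion for a larger finite-alphabet AVRS, and find infinitely many corners. This rules out a much wider class of formulas, which includes the formula of the first example (Theorem~\ref{thm:corners}).
\end{itemize}

Both examples rest on the fact that a jammer with finitely many letters can mix them, and so creates a continuum of decoders. We arrange that those with better side information need a finer description of $\bY$. The optimal rate is then a limit over infinitely many coding layers. In the second example the layers follow a linear differential equation with complex eigenvalues, which produces the corners.

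Several of our tools are borrowed. Layered binning, and the converse along a degraded chain, are due to Heegard and Berger~\cite{hb}. A continuum of layers appears in~\cite{ntgs} for Gaussian sources with fading side information. We implement the layers with the sampling and hashing method of Braverman and Rao~\cite{br}. The proof of Theorem~\ref{thm:noformula} follows Bianconi~\cite{bianconi} in combining Wilkie's theorem~\cite{wilkie} with the differential algebra of Ax~\cite{ax} and Rosenlicht~\cite{rosenlicht}. The principle that an implicitly elementary integral is elementary is due to Risch~\cite{risch} (see also Jaoui and Kirby~\cite{jk}); we prove the instance that we need.

Section~\ref{sec:setup} defines the problem and the class of single-letter expressions. Section~\ref{sec:main} states the results, which are proved in Sections~\ref{sec:binary}--\ref{sec:corners}. Section~\ref{sec:conclusion} concludes, and the appendices prove two coding lemmas.

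\section{Notation and Problem Setup}\label{sec:setup}
\subsection{Notation and Preliminaries}
Logarithms are natural and rates are in nats. Alphabets are finite, boldface letters are sequences of length $n$, $U^m=(U_1,\dots,U_m)$, and $x^+=\max\{x,0\}$. Inequalities between vectors or matrices are entrywise. We write $\sQ$ for the set of channels $Q_{J|X}$. A binary symmetric channel (BSC) on $\{\pm1\}$ has \emph{correlation} $\mu$ if it flips its input with probability $(1-\mu)/2$. Its capacity is
\begin{equation}\label{eq:C}
C(\mu)=\frac{1+\mu}{2}\ln(1+\mu)+\frac{1-\mu}{2}\ln(1-\mu)=\sum_{i\ge1}\frac{\mu^{2i}}{2i(2i-1)},
\end{equation}
and $C'(\mu)=\artanh\mu$.

\subsection{The Problem Setup}
An AVRS consists of a distribution $P_X$, a memoryless channel $W_{Y,Z|X,J}$, and a distortion measure $d:\cX\times\ctdX\to[0,\infty)$, which is extended to sequences by averaging. A deterministic $(n,R)$ code maps $\by$ to one of $\lceil e^{nR}\rceil$ messages, and maps the message and $\bz$ to an estimate $\tilde{\bx}$. A \emph{randomized code} is a random deterministic code $\Theta$, whose realization is hidden from the jammer. In a \emph{code with a stochastic encoder}, only the encoder randomizes. As in~\cite{bdjp}, the maximum distortion of a code is
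\[
D^{(n)}=\max_{\bx\text{ typical}}\ \max_{\bj\in\cJ^n}\ \bbE[d(\bx,\widetilde{\bX})].
\]
Here $\bx$ is typical if its type is within $\delta_0(n)$ of $P_X$, where $\delta_0(n)\to0$ and $\sqrt n\,\delta_0(n)\to\infty$. Letting the jammer randomize does not change $D^{(n)}$. A rate $R$ is achievable if, for each $\epsilon>0$ and all large $n$, some $(n,R)$ code has $D^{(n)}\le D+\epsilon$. By~\cite[Theorem~2]{bdjp}, the infimum of achievable rates is the same for randomized codes and for codes with a stochastic encoder. We call it $R(D)$ and work with randomized codes.

Let $D_0$ and $D_1$ be the minimax single-letter distortions in estimating $X$ from $(Y,Z)$ and from $Z$, respectively. For $D\in[D_0,D_1]$, the bounds $R_L^*(D)\le R(D)\le R_U^*(D)$ of~\cite{bdjp} are
\[
R_L^*(D)=\max_{Q\in\sQ}\ \min_{P_{U|Y},\,\zeta} I(U;Y|Z),\qquad
R_U^*(D)=\min_{P_{U|Y},\,\zeta}\ \max_{Q\in\sQ} I(U;Y|Z),
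\]
evaluated under $P_XQ_{J|X}W_{Y,Z|X,J}P_{U|Y}$. The constraint $\bbE[d(X,\zeta(U,Z))]\le D$ is imposed for the given $Q$ in the first, and for all $Q$ in the second.

\subsection{Single-Letter Expressions}\label{sec:sl}
A subset of $\bbR^p$ is \emph{definable in $\Rexp$} if it is described by a finite formula made of real constants, $+$, $\times$, $\exp$, $=$, $<$, logical connectives, and quantifiers over real variables. A function is definable if its graph is. Throughout the paper, a \emph{single-letter expression} means any function of $D$ that is definable in $\Rexp$.

This class contains the usual expressions with cardinality bounds. Indeed, fix a source and finitely many auxiliary variables with fixed finite alphabets. Their joint distributions are finite lists of real numbers, Markov conditions are polynomial equations, and entropies are definable. Definability is preserved by constrained suprema and infima in any order, by closures, and by convex envelopes. The class thus contains $R_L^*$, $R_U^*$, and all $k$-letter expressions of this kind for each fixed $k$. The formula, its constants and its alphabet sizes may depend on the source in any way. An optimization over unbounded alphabet sizes or block lengths is not among the permitted operations.

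If further functions are added to the language, the resulting structure is called \emph{o-minimal} when each definable subset of $\bbR$ is a finite union of points and intervals. We use three known facts.
\begin{enumerate}[(F1)]
\item Every set definable in $\Rexp$ is a coordinate projection of a set $\{x\in\bbR^{p+1}:P(x_0,\dots,x_p,e^{x_0},\dots,e^{x_p})=0\}$, where $P$ is a real polynomial~\cite{wilkie}.
\item Let $\Ranexp$ be obtained from $\Rexp$ by adding the \emph{restricted analytic functions}, i.e., the restrictions to compact boxes of functions analytic near those boxes. This structure is o-minimal, and its definable functions of one variable are analytic outside a finite set~\cite{vddm}. The projection of a definable set onto its image has a definable section~\cite[Ch.~6]{vdd}.
\item Every o-minimal structure on the real field extends to an o-minimal structure in which each continuous definable function on an open interval has a definable antiderivative~\cite{speissegger}.
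\end{enumerate}

\section{The Main Results}\label{sec:main}
Our first example is the \emph{crosstalk source}. Let $\cX=\cY=\cZ=\ctdX=\{\pm1\}$ and $\cJ=\{0,1\}$, let $X$ be uniform, and let $d$ be the Hamming distortion. The channel draws a uniform bit $Z$ independently of its inputs. If $J=0$, then $Y=X$. If $J=1$, a fair coin decides whether $Y=X$ or $Y=Z$. Define
\begin{equation}\label{eq:f}
f(c):=\int_0^1\frac{\artanh(cs)}{1+s}\,ds,\qquad |c|<1 .
\end{equation}

\begin{theorem}\label{thm:binary}
The crosstalk source has $D_0=1/4$ and $D_1=1/2$. For $D\in[1/4,1/2]$ and $c=1-2D$,
\begin{equation}\label{eq:binary}
R(D)=C(2c)-C(c)+c\,f(c),
\end{equation}
whereas $R_L^*(D)=C(2c)-C(c)$ and $R_U^*(D)=C(2c)$. Both bounds are strict for $D\in[1/4,1/2)$.
\end{theorem}
At $D=1/4$, the values of $R_L^*$, $R$ and $R_U^*$ are about $0.562$, $0.642$ and $0.693$. The next theorem shows that the gap is not the fault of these two particular bounds.

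\begin{theorem}\label{thm:noformula}
Let $R$ be the rate distortion function of the crosstalk source, and let $S$ be any single-letter expression in the sense of Section~\ref{sec:sl}. Then $S(D)=R(D)$ for only finitely many $D\in[1/4,1/2]$.
\end{theorem}

\begin{remark}\label{rem:countable}
Letting the cardinalities depend on $D$ does not help. Suppose that $R$ is an infimum or supremum of countably many single-letter expressions, for instance one for each auxiliary alphabet size. By Theorem~\ref{thm:noformula}, this extremum is attained for only countably many $D\in[1/4,1/2]$.
\end{remark}

One could respond by admitting functions such as~\eqref{eq:f} into the formulas. The second example shows that this is not enough. Let $r:=\ln\frac{1+\sqrt5}{2}$ and
\[
\sigma_{\pI}(t):=\frac{e^{-t}}{20}+\frac{e^{-3t}(\cos t-13\sin t)}{8000},\qquad
\sigma_{\pII}(t):=\frac{e^{-t}}{20}.
\]
For $\kappa\in\{\pI,\pII\}$ and $0<\delta<1/20$, put
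\begin{equation}\label{eq:Rkappa}
R_\kappa(\delta):=r\left[\sigma_\kappa(0)-\delta+\int_0^\infty(\sigma_\kappa(t)-\delta)^+\,dt\right].
\end{equation}

\begin{theorem}\label{thm:corners}
There is a finite-alphabet AVRS with $|\cX|=2$, $|\cJ|=6$, $|\ctdX|=3$ and rational $P_X$, $W$ and $d$ such that
\[
R(\tfrac12+\delta)=\max\{R_{\pI}(\delta),R_{\pII}(\delta)\},\qquad 0<\delta<\tfrac1{20}.
\]
This function has infinitely many corners, which accumulate at $\delta=0$. Consequently, $R$ is not definable in any o-minimal structure on the real field.
\end{theorem}
By (F2) and (F3), no formula for this source can be built from the operations of Section~\ref{sec:sl} together with restricted analytic functions and one-variable antiderivatives, however these are nested.

Both rate distortion functions are obtained from the next two lemmas, which hold for every AVRS. They are proved in Appendices~\ref{app:ach} and~\ref{app:conv}.

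\begin{lemma}\label{lem:ach}
Fix a channel $P_{U^k|Y}$, estimators $\zeta_m(u^m,z)$ for $0\le m\le k$, and rates $R_1,\dots,R_k\ge0$. Suppose that for every joint distribution $P_{X,J}$ there is an $m^*\in\{0,\dots,k\}$ such that, under $P_{X,J}W_{Y,Z|X,J}P_{U^k|Y}$,
\begin{enumerate}[(a)]
\item $I(U_m;Y|Z,U^{m-1})\le R_m$ for $1\le m\le m^*$, and
\item $\bbE[d(X,\zeta_m(U^m,Z))]\le D$ for $m^*\le m\le k$.
\end{enumerate}
Then, for each $\epsilon>0$ and all large $n$, some randomized code of rate $\sum_mR_m+\epsilon$ has expected distortion at most $D+\epsilon$ for every $\bx\in\cX^n$ and $\bj\in\cJ^n$. In particular, $R(D)\le\sum_mR_m$.
\end{lemma}

\begin{lemma}\label{lem:conv}
Let $Q_0,\dots,Q_k\in\sQ$ induce the same distribution of $Y$. Let $Z_m$ denote the side information under $Q_m$, and let $Z_{k+1}=Y$. Suppose that, for $0\le m\le k$, the channel from $Y$ to $Z_m$ is a degraded version of the channel from $Y$ to $Z_{m+1}$. Then, for every $D'>D$,
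\[
R(D)\ge\sum_{m=0}^{k}\inf\,\big[I(U;Z_{m+1})-I(U;Z_m)\big].
\]
The $m$th infimum is over all $P_{U|Y}$ and $\zeta$ such that $\bbE[d(X,\zeta(U,Z))]\le D'$ under $Q_m$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:binary}}\label{sec:binary}
A random guess has distortion $1/2$ at rate zero, so assume $c>0$. Let $\mu(\rho):=c/(1-\rho)$ for $0\le\rho\le1/2$, and let $\rho_m:=m/(2k)$ for $0\le m\le k$. The substitution $s=\rho/(1-\rho)$ gives
\begin{equation}\label{eq:integral}
\int_0^{1/2}\mu(\rho)\,C'(\rho\mu(\rho))\,d\rho=c\,f(c).
\end{equation}

\subsection{Achievability}
Put $\mu_0:=0$ and $\mu_m:=\mu(\rho_m)$ for $m\ge1$. Let $Y\to U_k\to\dots\to U_1$ be a cascade of BSCs in which the channel from $Y$ to $U_m$ has correlation $\mu_m$. Let $\zeta_m=U_m$ for $m\ge1$; the choice of $\zeta_0$ is immaterial.

Fix any $P_{X,J}$ and put $\rho:=\bbP(J=1)/2$. Then
\begin{equation}\label{eq:corr}
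\bbE[XY]=1-\rho,\qquad \bbE[YZ]=\rho,\qquad 0\le\rho\le1/2 .
\end{equation}
The quantity $I(U_m;Y|Z,U^{m-1})=H(U_m|Z,U^{m-1})-H(U_m|Y,U^{m-1})$ is concave in $P_{Y,Z}$, as the first term is concave and the second is linear. It is also invariant under $(Y,Z)\mapsto(-Y,-Z)$. It is therefore at most its value at the symmetrized distribution $(1+\rho yz)/4$. By the Markov chain, this value is $I(U_m;Y|Z)-I(U_{m-1};Y|Z)$, with $U_0$ constant. Hence
\begin{equation}\label{eq:layer}
I(U_m;Y|Z,U^{m-1})\le\big[C(\mu_m)-C(\mu_{m-1})\big]-\big[C(\rho\mu_m)-C(\rho\mu_{m-1})\big].
\end{equation}
By the series in~\eqref{eq:C}, the right side decreases in $\rho$. Let $R_m$ be its value at $\rho_{m-1}$.

Choose $m^*\ge1$ with $\rho_{m^*-1}\le\rho\le\rho_{m^*}$. Condition (a) of Lemma~\ref{lem:ach} then holds. So does (b), since $\bbE[XU_m]=(1-\rho)\mu_m\ge c$ for $m\ge m^*$. Thus
\[
R(D)\le\sum_{m=1}^kR_m=C(2c)-C(c)+\sum_{m=1}^k\big[C(\rho_m\mu_m)-C(\rho_{m-1}\mu_m)\big].
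\]
All arguments of $C$ in the last sum lie in $[0,1/2]$. As $k\to\infty$, that sum tends to~\eqref{eq:integral}.

\subsection{The proof of the lower bound}
Let $J$ be independent of $X$ with $\bbP(J=1)=2\rho$. Then
\[
P_{X,Y,Z}(x,y,z)=\tfrac18\big(1+(1-\rho)xy+\rho yz\big).
\]
So $Y$ is uniform, and $Z$ is obtained from $Y$ by a BSC of correlation $\rho$. For any $P_{U|Y}$ put $\beta(U):=\bbE[Y|U]$. For any estimator $\zeta$,
\begin{equation}\label{eq:beta}
\bbE[X\zeta(U,Z)]=\frac{1-\rho}{4}\sum_{u,y,z}y\,P_{U|Y}(u|y)\,\zeta(u,z)\le(1-\rho)\,\bbE|\beta(U)| .
\end{equation}
Distortion at most $D$ thus requires $\bbE|\beta(U)|\ge\mu(\rho)$.

Let $Z'$ be obtained from $Y$ by a BSC of correlation $\rho'\in[\rho,1]$. By~\eqref{eq:C}, the function $b\mapsto C(\rho'b)-C(\rho b)$ is even, convex, and non-decreasing on $[0,1]$. Whenever the distortion is at most $D$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
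I(U;Z')-I(U;Z)=\bbE\big[C(\rho'\beta(U))-C(\rho\beta(U))\big]\ge C(\rho'\mu(\rho))-C(\rho\mu(\rho)).
\end{equation}
Apply Lemma~\ref{lem:conv} to the jammers with parameters $\rho_0,\dots,\rho_k$, use~\eqref{eq:jensen} at level $D'$, and let $D'\downarrow D$. We get
\[
R(D)\ge C(2c)-C(c)+\sum_{m=0}^{k-1}\big[C(\rho_{m+1}\mu(\rho_m))-C(\rho_m\mu(\rho_m))\big].
\]
This sum also tends to~\eqref{eq:integral}, which proves~\eqref{eq:binary}.

\subsection{Evaluation of the earlier bounds}\label{sec:earlier}
The estimate $Y$ has distortion at most $1/4$, and~\eqref{eq:beta} at $\rho=1/2$ shows that no estimate does better. So $D_0=1/4$. Since $Z$ is independent of $X$, we have $D_1=1/2$.

For any $Q$ with parameter $\rho$, the BSC of correlation $\mu(\rho)$ meets the distortion constraint. By the argument for~\eqref{eq:layer}, it has $I(U;Y|Z)\le C(\mu(\rho))-C(\rho\mu(\rho))$. By~\eqref{eq:jensen} with $\rho'=1$, this value is optimal when $J$ is independent of $X$. The two arguments of $C$ differ by $c$, so by convexity the value is largest at $\rho=1/2$. Hence $R_L^*(D)=C(2c)-C(c)$.

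A pair $(P_{U|Y},\zeta)$ that is feasible for all $Q$ has $\bbE|\beta(U)|\ge2c$. At $\rho=0$ it therefore has $I(U;Y|Z)\ge C(2c)$. The BSC of correlation $2c$ is feasible for all $Q$ and never costs more, so $R_U^*(D)=C(2c)$. Finally, $C(c)=c\int_0^1\artanh(cs)\,ds$ gives $0<cf(c)<C(c)$, so both bounds are strict. \hfill$\blacksquare$

\begin{remark}
It is stated in~\cite[Sec.~III]{bdp} that the bounds match when $W_{Y,Z|X,J}=W_{Y|X,J}P_{Z|X}$. This is not so in general. Regard the pair $(X,Z)$ above as the source, with distortion measured on its first coordinate. The channel then has this product form, and~\eqref{eq:corr} holds for every $Q$ with $\rho=2\bbP(Y\ne X)$. The calculation of the two bounds is therefore unchanged. The minimax theorem does not apply because the feasible set in $R_L^*$ depends on $Q$.
\end{remark}

\section{Proof of Theorem~\ref{thm:noformula}}\label{sec:noformula}
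The function $f$ is analytic near $[0,1/2]$. By~\eqref{eq:binary}, the set of $D\in[1/4,1/2]$ with $S(D)=R(D)$ is thus definable in $\Ranexp$. Suppose that it is infinite. By (F2) it contains an interval. As $C$ is definable in $\Rexp$, so is the restriction of $f$ to some open interval $\mathcal I\subset(0,1/2)$. We derive a contradiction in two parts.

Write $t$ for the variable, and let $K$ be the field of quotients of real analytic functions on $\mathcal I$. A \emph{derivation} is an $\bbR$-linear map $\xi:K\to K$ obeying the product rule. In characteristic zero, a derivation on a subfield extends to $K$, and its value at an element transcendental over that subfield may be prescribed~\cite[Ch.~VIII]{lang}.

\noindent{\it Part (a):} We first turn definability into an algebraic property.

\begin{claim}\label{claim:implicit}
After shrinking $\mathcal I$, there are analytic functions $x_0=t$, $x_1=f$, $x_2,\dots,x_p$ on $\mathcal I$ with the following property, where $y_i:=e^{x_i}$. If a derivation $\xi$ satisfies $\xi t=0$ and $\xi y_i=y_i\,\xi x_i$ for all $i$, then $\xi f=0$.
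\end{claim}
\begin{IEEEproof}
By (F1), the graph of $f$ over $\mathcal I$ is the projection to $(x_0,x_1)$ of a set $\{x:P(x,e^x)=0\}$. By (F2), this projection has a section $x(t)$ that is analytic on a subinterval. Let $\gamma(t):=(x(t),e^{x(t)})$. The real polynomials in $(x,y)$ that vanish on $\gamma$ form a prime ideal containing $P$. Let $P_1,\dots,P_\nu$ generate this ideal, and let $V$ be its real zero set. Let $A_0$ be the matrix with rows $dP_1,\dots,dP_\nu$. Let $A$ be $A_0$ together with the rows $dy_i-y_i\,dx_i$, $0\le i\le p$.

The minors of these matrices are polynomials, and one that vanishes identically on $\gamma$ vanishes on $V$. After shrinking $\mathcal I$, both matrices therefore attain their maximal rank over $V$ at every point $\gamma(t)$. Near such a point, $V$ is an analytic manifold with tangent space $\ker A_0$~\cite[Sec.~3.3]{bcr}, and the map $(\ln y_i-x_i)_{i}$ has constant rank on $V$. By the constant rank theorem, the zero set of this map in $V$ is locally a manifold, with tangent space $\ker A(\gamma(t))$ at $\gamma(t)$.

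On that zero set $P(x,e^x)=0$, so $x_1=f(x_0)$. Hence appending the row $dx_1-f'(t)\,dx_0$ to $A(\gamma(t))$ does not raise its rank at any $t\in\mathcal I$. It follows that this row lies in the row space of $A(\gamma)$ over $K$. For $\xi$ as in the claim, the vector $\xi\gamma$ is in the kernel of $A(\gamma)$. Thus $\xi f=f'\,\xi t=0$.
\end{IEEEproof}

\noindent{\it Part (b):} Differentiating~\eqref{eq:f} and using partial fractions gives
\begin{equation}\label{eq:fprime}
f'(t)=\int_0^1\frac{s\,ds}{(1+s)(1-t^2s^2)}=-\frac{\ln2}{1-t^2}-\frac{\ln(1-t)}{2t(1+t)}+\frac{\ln(1+t)}{2t(1-t)} .
\end{equation}
So $f'$ belongs to the field $F:=\bbR(t,\ln(1-t),\ln(1+t))$. The functions $t$, $\ln t$, $\ln(1-t)$ and $\ln(1+t)$ are algebraically independent over $\bbR$. Indeed, by analytic continuation around $0$, $1$ and $-1$, a polynomial relation would persist after adding arbitrary multiples of $2\pi\sqrt{-1}$ to each logarithm, so the polynomial would be zero.

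Let $\cD$ be the $K$-vector space of derivations that vanish on $F$. Let $\partial:=d/dt$. Let $\chi$ be a derivation with $\chi t=\chi\ln(1+t)=0$ and $\chi\ln(1-t)=1$. Both $\partial$ and $\chi$ map $F$ into itself, so their commutators with members of $\cD$ lie in $\cD$. Checking on the three generators of $F$ shows that $[\partial,\chi]\in\cD$ as well.

Define the $K$-linear functionals $\omega(\xi):=\xi f$ and $\omega_i(\xi):=\xi y_i/y_i-\xi x_i$. By direct calculation, every real linear combination $\eta$ of them satisfies
\begin{equation}\label{eq:closed}
\eta([\xi_1,\xi_2])=\xi_1\big(\eta(\xi_2)\big)-\xi_2\big(\eta(\xi_1)\big)
\end{equation}
for all derivations $\xi_1,\xi_2$. By Claim~\ref{claim:implicit}, $\omega$ vanishes on the common kernel of the $\omega_i$ in $\cD$. Therefore
\begin{equation}\label{eq:relation}
\omega(\xi)=\sum_{i\in\mathcal A}c_i\,\omega_i(\xi)\qquad\text{for all }\xi\in\cD,
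\end{equation}
where $c_i\in K$ and the $\omega_i$, $i\in\mathcal A$, are linearly independent on $\cD$.

We show that the $c_i$ are constants. Since $\omega(\partial)=f'\in F$ and $\omega_i(\partial)=0$, identity~\eqref{eq:closed} gives $\omega([\partial,\xi])=\partial(\omega(\xi))$ and $\omega_i([\partial,\xi])=\partial(\omega_i(\xi))$ for $\xi\in\cD$. Now differentiate~\eqref{eq:relation}, and subtract~\eqref{eq:relation} evaluated at $[\partial,\xi]$. This leaves $\sum_ic_i'\,\omega_i(\xi)=0$ on $\cD$. By independence, every $c_i'$ is zero.

Hence $\eta:=\omega-\sum_ic_i\omega_i$ satisfies~\eqref{eq:closed}, vanishes on $\cD$, and has $\eta(\partial)=f'$. Put $h:=\eta(\chi)$. Applying~\eqref{eq:closed} to $(\partial,\chi)$ and using~\eqref{eq:fprime}, we get
\[
h'=\chi f'=-\frac1{2t(1+t)},\qquad\text{so}\qquad h=\tfrac12\ln(1+t)-\tfrac12\ln t+\text{constant}.
\]
Applying~\eqref{eq:closed} to $(\xi,\chi)$ with $\xi\in\cD$ gives $\xi h=0$. Thus every $\xi\in\cD$ has $\xi\ln t=0$. But $\ln t$ is transcendental over $F$, so some $\xi\in\cD$ has $\xi\ln t=1$. This contradiction proves the theorem. \hfill$\blacksquare$

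\section{Proof of Theorem~\ref{thm:corners}}\label{sec:corners}
\subsection{The source}
The AVRS has two \emph{parts}, $\pI$ and $\pII$. Each is specified by an integer $p$, three $p\times p$ matrices $G,N,\Lambda$, and a column vector $a(t)$, $t\ge0$. For part $\pI$, $p=3$,
\[
G=\begin{pmatrix}2&-2&0\\0&2&-2\\-\frac12&0&3\end{pmatrix},\qquad
N=\frac1{128}\begin{pmatrix}6&12&16\\1&7&11\\1&2&6\end{pmatrix},\qquad
\Lambda=\frac{10}{128}\begin{pmatrix}1&1&1\\0&1&1\\0&0&1\end{pmatrix},
\]
\[
a(t)=\frac1{1250}\Big[200e^{-t}(2,1,1)+e^{-3t}\big((16,-27,13)\cos t+(-38,11,1)\sin t\big)\Big]^{\mathsf T}.
\]
For part $\pII$, $p=1$, $G=1$, $N=\Lambda=1/4$ and $a(t)=e^{-t}/5$. In either part, write $N_j$ and $\Lambda_j$ for the $j$th rows, and put
\[
w:=N_1+\Lambda_1,\qquad s(t):=\Lambda a(t),\qquad v(t):=a(0)-a(t).
\]

\begin{claim}\label{claim:data}
The following hold in each part $\kappa\in\{\pI,\pII\}$, for $t\ge0$.
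\begin{enumerate}[(a)]
\item $G$ is invertible and $GN=\Lambda$. Also $N_j+\Lambda_j\le w$, and the entries of $w$ sum to $1/2$.
\item $e^{-Gt}$ has non-negative entries and row sums at most $1$.
\item $s_1=\sigma_\kappa$, $s'=-Gs$, $Nv'=s$ and $wv'=s_1-s_1'$.
\item $v$ is increasing with entries in $[0,2/5]$. Moreover, $s_j'<0$ and $0<s_j\le s_1<1/2$.
\end{enumerate}
\end{claim}
\begin{IEEEproof}
Part $\pII$ is immediate, so consider part $\pI$. Statement (a) is arithmetic, with $\det G=10$ and $w=(16,22,26)/128$. For (b), write $e^{-Gt}=e^{-3t}e^{(3I-G)t}$ and note that $3I-G$ is non-negative with row sums at most $3$. Next,
\[
s(t)=\frac1{16000}\Big[200e^{-t}(4,2,1)+e^{-3t}\big((2,-14,13)\cos t+(-26,12,1)\sin t\big)\Big]^{\mathsf T},
\]
and differentiation gives $s'=-Gs$. Then $GNv'=\Lambda v'=-s'=Gs$, which yields the rest of (c). For (d), the oscillating term in each entry of $1250\,a(t)$ has derivative at most $\sqrt{10(16^2+38^2)}\,e^{-3t}<200e^{-t}$ in absolute value. So $a'<0$, and $a$ decreases to $0$ from $a(0)=(416,173,213)^{\mathsf T}/1250$. The statements about $s$ follow, since the rows of $\Lambda$ are non-zero and $0\le\Lambda_j\le\Lambda_1$.
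\end{IEEEproof}

Let $X$ be uniform on $\{\pm1\}$. A jamming letter consists of a part and an index $j\in\{0,\dots,p\}$, so there are six letters. Set $N_0=\Lambda_0=0$ and $s_0=0$. Given the jamming letter, the channel draws a \emph{colour} $L\in\{0,\dots,p\}$ and a \emph{mode}, independently of $X$, and forms a bit $B$ according to the following table. A fresh bit is uniform and independent of everything else.
\[
\begin{array}{c|c|c|c|c}
\text{colour}&\text{mode}&\text{probability}&B&\text{bit shown to the decoder}\\\hline
l\ge1&\text{signal}&\Lambda_{jl}&X&\text{none}\\
l\ge1&\text{reveal}&N_{jl}&\text{fresh}&B\\
l\ge1&\text{idle}&w_l-N_{jl}-\Lambda_{jl}&\text{fresh}&\text{none}\\
0&\text{free}&\frac12-s_j(0)&\text{fresh}&X\\
0&\text{idle}&s_j(0)&\text{fresh}&\text{none}
\end{array}
\]
The output $Y$ consists of the part, $L$ and $B$. The output $Z$ consists of the part, $L$, the mode, and the bit in the last column. Within a part, the distribution of $L$ does not depend on $j$.

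Let $\ctdX=\{+1,-1,0\}$, where $0$ means that the decoder abstains. Set $d(x,x)=0$, $d(x,0)=1$ and $d(x,-x)=3$. We call $1-d$ the \emph{gain}. Since $e^r+e^{-2r}=2$, the function $b\mapsto\frac12e^{r(1-d(b,\tilde x))}$ is a probability distribution on $\{\pm1\}$ for each $\tilde x$. Conditional entropy is at most the cross-entropy against this distribution. So for a uniform bit $B$ and any estimate $\hat B$,
\begin{equation}\label{eq:gain}
I(B;\hat B)\ge r\,\bbE[1-d(B,\hat B)].
\end{equation}
Equality holds for the BSC that is correct with probability $e^r/2$. This BSC has expected gain $g:=e^r/2-e^{-2r}>2/5$ for either input, and its capacity is $rg$.

In the next two subsections the jammer is confined to one part $\kappa$. We fix $0<\delta<1/20$, put $D=1/2+\delta$, and show that the optimal rate is $R_\kappa(\delta)$. Let $\tau$ solve $s_1(\tau)=\delta$, and let $t_m:=m\tau/k$. We describe the distribution of the jamming index by the row vector $q=(q_1,\dots,q_p)$, the remaining mass being on $j=0$.

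\subsection{Achievability}
Let $\hat B$ be the output of the above BSC with input $B$, and let $\Xi$ be uniform on $[0,1]$ and independent of everything else. Put $U_m=\hat B$ if $L\ge1$ and $\Xi<v_L(t_m)/g$, and $U_m=0$ otherwise. The estimator $\zeta_m$ outputs $U_m$ in the signal mode, $X$ in the free mode, and $0$ in the other modes.

Fix any $P_{X,J}$. The expected gain in the signal mode of colour $l$ is $v_l(t_m)$, whatever the distribution of $X$. Therefore
\[
\bbE[d(X,\zeta_m)]=1-\big(\tfrac12-qs(0)\big)-q\Lambda v(t_m)=\tfrac12+q\,s(t_m).
\]
This is non-increasing in $m$, and $q\,s(\tau)\le s_1(\tau)=\delta$. Let $m^*$ be the least $m$ with $q\,s(t_m)\le\delta$. Then condition (b) of Lemma~\ref{lem:ach} holds.

Given $Z$ and $U^{m-1}$, the variable $U_m$ carries information about $Y$ only if the mode is not `reveal' and $U_{m-1}=0\ne U_m$. Given $Z$, the latter event is independent of $B$, and on it the information is at most the capacity $rg$. By Claim~\ref{claim:data}(c),
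\[
I(U_m;Y|Z,U^{m-1})\le r\,(w-qN)\big(v(t_m)-v(t_{m-1})\big)=r\int_{t_{m-1}}^{t_m}\big(s_1-s_1'-q\,s\big)\,dt .
\]
For $1\le m\le m^*$ we have $q\,s(t_{m-1})>\delta$. As $|s_j'|\le1$, this gives $q\,s\ge\delta-\tau/k$ on the interval of integration. So condition (a) holds with
\[
R_m:=r\int_{t_{m-1}}^{t_m}\big(s_1-s_1'-\delta+\tau/k\big)\,dt\ \ge0 .
\]
These rates sum to $R_\kappa(\delta)+r\tau^2/k$. Now let $k\to\infty$.

\subsection{The proof of the lower bound}
Let $J$ be independent of $X$. Then $B$ is uniform and independent of the colour and the mode, so the distribution of $Y$ does not depend on $q$. The channel from $Y$ to $Z$ shows the colour $l$ and, for $l\ge1$, shows $B$ with probability $(qN)_l/w_l$. The rest of $Z$ is independent of $B$ given the colour. Hence, if $qN\le\bar qN$, the side information for $q$ is a degraded version of that for $\bar q$.

For any $P_{U|Y}$, let $\iota$ be the column vector with entries $\iota_l:=I(U;B|L=l)\in[0,\ln2]$, $1\le l\le p$. Then
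\begin{equation}\label{eq:IUZ}
I(U;Z)=I(U;L)+qN\iota,\qquad I(U;Y)\ge I(U;L)+w\iota .
\end{equation}
Consider any estimator $\zeta(U,Z)$. By~\eqref{eq:gain}, its expected gain in the signal mode of colour $l$ is at most $\iota_l/r$. In the free mode the gain is at most $1$. In the other modes $X$ is uniform and independent of $(U,Z)$, so the expected gain is at most $0$. Distortion at most $D'=1/2+\delta'$ therefore requires
\begin{equation}\label{eq:feasible}
q\Lambda\iota\ge r\big(q\,s(0)-\delta'\big).
\end{equation}

For $0\le t\le\tau$, let $q(t)$ be the first row of $e^{-G(\tau-t)}$. By Claim~\ref{claim:data}(b), this is a valid jamming distribution. It satisfies
\[
q(t)\,s(0)=s_1(\tau-t),\qquad \frac{d}{dt}\,q(t)N=q(t)GN=q(t)\Lambda\ge0 .
\]
The second relation shows that Lemma~\ref{lem:conv} applies to $q(t_0),\dots,q(t_k)$. It also gives $q(t_{m+1})N-q(t_m)N=\frac\tau k\,q(t_m)\Lambda+O(k^{-2})$, uniformly in $m$. By~\eqref{eq:IUZ} and~\eqref{eq:feasible}, the $m$th infimum in the lemma, for $m<k$, is at least
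\[
\frac{r\tau}{k}\big(s_1(\tau-t_m)-\delta'\big)-O(k^{-2}).
\]
For $m=k$ we have $w-q(\tau)N=\Lambda_1=q(\tau)\Lambda$, so the infimum is at least $r(s_1(0)-\delta')$. Sum over $m$, let $k\to\infty$, and then let $\delta'\downarrow\delta$. The resulting lower bound is $R_\kappa(\delta)$.

\subsection{The corners}
Now allow all six jamming letters. The jammer may stay within either part, so $R(1/2+\delta)\ge\max_\kappa R_\kappa(\delta)$. Conversely, the part used at each time is determined by $\bj$ and is seen by both the encoder and the decoder. They split the block accordingly and code the two sub-blocks separately. This is valid because the codes of Lemma~\ref{lem:ach} work for \emph{every} source sequence, typical or not. If a sub-block is too short for that lemma, the decoder abstains on it, which adds $O(1/n)$ to the distortion. The total rate is, up to an arbitrarily small excess, a convex combination of the two rates. Hence $R(1/2+\delta)=\max_\kappa R_\kappa(\delta)$.

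Let $\Sigma_\kappa(t):=\int_t^\infty\sigma_\kappa$. Integration gives
\begin{equation}\label{eq:osc}
\Sigma_{\pI}(t)-\Sigma_{\pII}(t)=-\frac{e^{-3t}(\cos t+4\sin t)}{8000},
\end{equation}
and $\sigma_\kappa(0)+\Sigma_\kappa(0)=1/10$ for both parts. So~\eqref{eq:Rkappa} can be written as
\[
R_\kappa(\delta)=r\Big[\frac1{10}-\delta-\min_{t\ge0}\big(\Sigma_\kappa(t)+\delta t\big)\Big].
\]
The minimum is attained at $t=\sigma_\kappa^{-1}(\delta)$, and $R_\kappa'(\delta)=-r\big(1+\sigma_\kappa^{-1}(\delta)\big)$.

Take $t$ large. If $\Sigma_{\pI}(t)<\Sigma_{\pII}(t)$, then $R_{\pI}>R_{\pII}$ at $\delta=\sigma_{\pII}(t)$. If $\Sigma_{\pI}(t)>\Sigma_{\pII}(t)$, then $R_{\pI}<R_{\pII}$ at $\delta=\sigma_{\pI}(t)$. By~\eqref{eq:osc}, both cases occur for arbitrarily large $t$. Thus $R_{\pI}-R_{\pII}$ has infinitely many zeros, which accumulate at $\delta=0$.

At each zero the two derivatives differ. Otherwise the two minima would be equal and attained at the same $t$, making $t$ a double zero of~\eqref{eq:osc}; but that function has only simple zeros. The zeros of $R_{\pI}-R_{\pII}$ are therefore isolated, and they are exactly the points of $(0,1/20)$ at which the maximum is not differentiable. This set is infinite and contains no interval. It is definable in any structure on the real field in which $R$ is definable, so no such structure is o-minimal. \hfill$\blacksquare$

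\section{Conclusion}\label{sec:conclusion}
We found the rate distortion functions of two arbitrarily varying remote sources, the second near its minimum distortion, for randomized codes and codes with a stochastic encoder. The first shows that single-letter bounds with bounded auxiliary alphabets cannot be tight on any interval of non-trivial distortions, even when every alphabet of the problem is binary. The second has infinitely many corners, so no o-minimal enlargement of the class of formulas covers all finite-alphabet sources. Both constructions use the remoteness of the source. We have not determined whether either phenomenon occurs when $Y=X$, or whether two jamming letters suffice for infinitely many corners.

\appendices
\section{Proof of Lemma~\ref{lem:ach}}\label{app:ach}
Fix $\epsilon'>0$. Let $P_m(u_m|y,u^{m-1})$ be the conditional distributions defined by $P_{U^k|Y}$, and let $P_m^n$ be their memoryless extensions. Let $\hat H$ denote empirical conditional entropy.

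\noindent\emph{Code Construction:}
\begin{itemize}
\item For each layer $m$, the shared randomness contains a table of $n|\cU_m|^n$ entries $(\bu,\theta,b)$. The word $\bu$ is uniform on $\cU_m^n$, the threshold $\theta$ is uniform on $[0,1]$, and the label $b$ is uniform on a set of size $\lceil e^{n(R_m+2\epsilon')}\rceil$. All these variables are independent.
\end{itemize}
\emph{Encoding:}
\begin{itemize}
\item For $m=1,\dots,k$, the encoder selects the first entry of table $m$ with $\theta\le P_m^n(\bu|\by,\bu^{m-1})$, calls its word $\bu_m$, and sends its label. If no entry qualifies, the encoder \emph{fails} and selects the first entry of the table.
\item For large $n$, the rate is at most $\sum_mR_m+3k\epsilon'$.
\end{itemize}
\emph{Decoding:}
\begin{itemize}
\item Having decoded $\bu^{m-1}$, the decoder forms the list $\cL_m$ of entries of table $m$ for which
\[
\theta\le\exp\big\{n\big(R_m+\epsilon'-\hat H(\bu|\bz,\bu^{m-1})\big)\big\}.
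\]
If exactly one of them has the received label, the decoder takes its word as layer $m$. Otherwise it stops.
\item If $\hat m$ layers have been decoded, it applies $\zeta_{\hat m}$ letter by letter.
\end{itemize}
\emph{Maximum distortion analysis:}
Fix $\bx$ and $\bj$, let $P_{X,J}$ be their joint type, and let $m^*$ be given by the hypothesis. All the estimates below are uniform in $(\bx,\bj)$.

Each entry of table $m$ qualifies at the encoder with probability exactly $|\cU_m|^{-n}$, whatever $\by$ and $\bu^{m-1}$ are. So the encoder fails with probability at most $ke^{-n}$. Given that it does not fail, $\bu^k$ is distributed as the output of the memoryless channel $P_{U^k|Y}$ with input $\by$. By Chebyshev's inequality, with probability $1-o(1)$ the joint type of $(\bx,\bj,\by,\bz,\bu^k)$ is within $n^{-1/3}$ of $P_{X,J}W_{Y,Z|X,J}P_{U^k|Y}$. On this event,
\[
\frac1n\ln P_m^n(\bu_m|\by,\bu^{m-1})+\hat H(\bu_m|\bz,\bu^{m-1})=I(U_m;Y|Z,U^{m-1})+o(1).
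\]
Consider the lists $\cL_m$ formed with the encoder's words $\bu^{m-1}$. By (a), for large $n$ the selected entry lies in $\cL_m$ for every $m\le m^*$. By (b), the empirical distortion of $\zeta_m$ is at most $D+o(1)$ for every $m\ge m^*$.

A conditional type class has at most $e^{n\hat H}$ members, and there are polynomially many conditional types~\cite{ck}. Thus $\sum_{\bu}e^{-n\hat H(\bu|\bz,\bu^{m-1})}\le n^{O(1)}$. Table $m$ is independent of $(\bz,\bu^{m-1})$, so $\bbE|\cL_m|\le n^{O(1)}e^{n(R_m+\epsilon')}$. The labels are independent of the lists and of which entries are selected. Hence the probability that some $\cL_m$ contains an unselected entry with the transmitted label is at most $n^{O(1)}e^{-n\epsilon'}$.

Outside these exceptional events, induction on $m$ shows that every decoded layer is correct and that $\hat m\ge m^*$. As $d$ is bounded, the expected distortion is at most $D+o(1)$. Taking $\epsilon'=\epsilon/(3k)$ finishes the proof. \hfill$\blacksquare$

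\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
Let $R$ be achievable at distortion $D$. The source is typical with probability tending to $1$. So for large $n$ there is an $(n,R)$ randomized code $\Theta$ whose distortion, averaged over the source, is at most $D'$ under each memoryless strategy $Q_m$. Let $M$ be its message.

The distribution of $(\Theta,M,\bY)$ is the same under all the $Q_m$. By degradedness, we may generate $\bY\to\bZ_k\to\dots\to\bZ_0$ through memoryless channels so that each $(\Theta,M,\bY,\bZ_m)$ has the distribution it has under $Q_m$. Since $\Theta$ is independent of $\bY$,
\begin{equation}\label{eq:chain}
\ln\lceil e^{nR}\rceil\ge I(M,\Theta;\bY)\ge\sum_{m=0}^kI(M,\Theta;\bZ_{m+1}|\bZ_m).
\end{equation}
Fix $m$ and put $V_i:=(M,\Theta,(Z_{m,i'})_{i'\ne i})$, which takes finitely many values. The pairs $(Z_{m+1,i},Z_{m,i})$ are i.i.d., so
\[
I(M,\Theta;\bZ_{m+1}|\bZ_m)\ge\sum_{i=1}^n\big[H(Z_{m+1,i}|Z_{m,i})-H(Z_{m+1,i}|Z_{m,i},V_i)\big]
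=\sum_{i=1}^n\big[I(V_i;Z_{m+1,i})-I(V_i;Z_{m,i})\big].
\]
Given $Y_i$, the variable $V_i$ is independent of the other source and channel variables at time $i$. This holds both in the coupling and in the actual system under $Q_m$, with the same channel $P_{V_i|Y_i}$. In the actual system, the $i$th reconstruction letter is a function of $(V_i,Z_{m,i})$.

Let $U:=(T,V_T)$, where $T$ is uniform on $\{1,\dots,n\}$ and independent of everything else. Then $P_{U|Y}$, with the estimator given by the decoder, is feasible for the $m$th infimum. The last sum equals $n[I(U;Z_{m+1})-I(U;Z_m)]$. Substituting in~\eqref{eq:chain}, dividing by $n$, and letting $n\to\infty$ proves the lemma. \hfill$\blacksquare$

\end{document}
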